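# How Much Noise Is Too Much? A Sharp Threshold for Partially Observable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with an imperfect sensor can be trained by distilling an expert that sees the latent state, or by reinforcement learning (RL) on a stack of recent frames. Song et al. (2025) found empirically that the better choice depends on how stochastic the latent dynamics are. Theory has largely covered two extremes: deterministic dynamics, and sensors so informative that the dynamics do not matter. We determine what happens in between. Let $\mathsf N$ bound the entropy of a latent transition, and assume only that distinct states have emissions at Bhattacharyya distance at least $\mathsf B$. This allows exponentially fewer observations than states. We prove three results. **(1)** Over long horizons, the worst-case loss from distilling a recoverable optimal expert is exactly $\min\{1,\mathsf N/\mathsf B\}$. **(2)** If $0<\mathsf N<\mathsf B$, RL without privileged information finds an $\varepsilon$-optimal policy in time $n^{O(\log^2 n)}$, where $n$ is the problem size divided by $\varepsilon$. This exponent is optimal under the randomized Exponential Time Hypothesis. **(3)** If $\mathsf N>\mathsf B$, by any margin, approximate planning is PSPACE-hard even when the model is known.

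## 1 Introduction

A controller rarely sees the state it is controlling. Each observation removes some of its uncertainty, and each random transition adds more. A legged robot with a camera, for example, must keep track of its pose while motor noise perturbs every step.

Such tasks are modeled as partially observable Markov decision processes (POMDPs), which are intractable in general (Papadimitriou and Tsitsiklis, 1987). The main positive results restrict only the sensor. Quasi-polynomial algorithms are known when it separates all *distributions* over states (Golowich et al., 2022a,b), or when one frame identifies the state with constant probability (Dobson et al., 2026). Both conditions require the number of observations to be at least proportional to the number of states. The much weaker requirement that *distinct states look different* is known to be insufficient (Golowich et al., 2022a).

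**The role of the latent dynamics.** In practice one often trains an expert on the latent state of a simulator and then distills it into a policy that uses only observations (Chen et al., 2019). Song et al. (2025) compared this approach with frame-stacked RL. In their experiments distillation wins under deterministic dynamics and falls behind as motor noise grows. Their theory, for a sensor that usually reveals the state, compares deterministic dynamics with uniformly mixing ones.

This leaves a quantitative question: *how much randomness in the dynamics can each method tolerate?* We answer it for sensors that merely distinguish pairs of states. The answer depends on the entropy $\mathsf N$ of a transition and the Bhattacharyya distance $\mathsf B$ between emissions.

| Regime | Worst-case long-run loss of distillation | Time to find an $\varepsilon$-optimal policy |
|---|---|---|
| $\mathsf N=0$ | $0$ | $n^{\Theta(\log n)}$ |
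| $0<\mathsf N<\mathsf B$ | $\mathsf N/\mathsf B$ | $n^{\Theta(\log^2 n)}$ |
| $\mathsf N>\mathsf B$ | $1$ | PSPACE-hard |

**Our contributions.**

1. We bound the loss of distillation in any POMDP by the entropy of the dynamics times a smoothness constant of the expert. The resulting rate $\min\{1,\mathsf N/\mathsf B\}$ is attained (Section 4).
2. We prove that beliefs contract exponentially whenever $\mathsf N<\mathsf B$, without observability or mixing. We also show that belief contraction alone suffices for RL (Section 5).
3. We show that every POMDP can be hidden inside one with any prescribed $\mathsf N>\mathsf B$, so the threshold is sharp. The same technique shows that our running times below the threshold are optimal (Section 6).

## 2 Preliminaries

We follow the conventions of Song et al. (2025). A POMDP has horizon $H$ and finite layered state, observation and action spaces of sizes at most $S$, $X$ and $A$. It starts at $s_1\sim\mathbb P_1$. At step $h$ the agent sees $x_h\sim\mathbb O_h(\cdot\mid s_h)$, plays $a_h$, and earns $r_h=R_h(s_h,a_h)\ge0$. The next state is $s_{h+1}\sim\mathbb P_{h+1}(\cdot\mid s_h,a_h)$. We assume $\sum_h r_h\le1$ almost surely under every policy.

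A *latent* policy chooses $a_h$ from $s_h$. An *executable* policy chooses it from $(x_{1:h},a_{1:h-1})$ and private randomness. The value of $\pi$ is $J(\pi)=\mathbb E^\pi\sum_hr_h$, and $\pi^\star$ is an optimal executable policy.

**Learning and planning.** A learner *without privileged information* runs executable policies and sees observations, actions and rewards. A learner *with* it also sees latent states during training. A *planner* is given the model. An algorithm *solves* a POMDP if, with probability at least $2/3$, it returns an executable $\hat\pi$ with $J(\hat\pi)\ge J(\pi^\star)-\varepsilon$. Its running time includes the time to execute $\hat\pi$ for one episode. We take $\varepsilon\le1/2$ and write $n=SAXH/\varepsilon$.

**Belief states.** Let $\mathbf b_h$ be the law of $s_h$ given $(x_{1:h},a_{1:h-1})$, and let $\mathbf b_h^-$ be its law given $(x_{1:h-1},a_{1:h-1})$. Neither depends on which executable policy produced the history.

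A *stack* is a sequence $z=(x_t,a_t,\dots,x_{t+L-1},a_{t+L-1})$. Let $\mathbf b^{\mathsf{apx}}(z)$ be the posterior of $s_{t+L}$ given $z$ under the uniform prior on $s_t$. The *belief contraction error* is
$$\varepsilon^{\mathsf{contract}}(L)=\max_{\pi\text{ executable}}\ \max_{1\le t\le H-L}\ \mathbb E^\pi\big\|\mathbf b^-_{t+L}-\mathbf b^{\mathsf{apx}}(z)\big\|_1,$$
taken to be zero if $L\ge H$. This is the usual definition with the window shifted by half a step.

**Additional notation.** Logarithms are natural, $\mathrm{Ent}$ is Shannon entropy, and $h_2$ is binary entropy. Conditional laws on null events are arbitrary. For an executable policy $\sigma$ started at step $t$, let $\sigma(z)$ be the probability that it plays the actions in $z$ when shown the observations in $z$. Given the history before step $t$, any executable policy continues as some such $\sigma$.

**Appendices.** Appendix A discusses related work and the origins of our techniques. Appendices B–E contain the proofs.

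## 3 Noise Rate and Resolution

### 3.1 Prior Work: Conditions on the Sensor Alone

A sensor is *$\gamma$-observable* if it shrinks $\ell_1$ distances between state distributions to no less than a $\gamma$ fraction. It is *$\rho$-decodable* if some decoder recovers each state from one frame with probability at least $\rho$. These conditions force $X\ge S$ and $X\ge\rho S$, respectively.

Golowich et al. (2022a) proved that, under the Exponential Time Hypothesis, constant separation between the emissions of distinct states does not permit planning in time $2^{n^{o(1)}}$. They asked for natural tractable classes that are overcomplete ($X<S$) or observable only over several steps. Positive results under pairwise separation have assumed deterministic dynamics (Jin et al., 2020), a hidden variable that never changes (Kwon et al., 2021; Chen et al., 2024), or extra feedback during training (Guo et al., 2024).

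### 3.2 A Joint Condition on Dynamics and Sensor

The Bhattacharyya distance between the emissions of two states is
$$B_h(s,s')=-\log\sum_x\sqrt{\mathbb O_h(x\mid s)\,\mathbb O_h(x\mid s')}.$$

**Definition 3.1.** For reals $\mathsf N\ge0$ and $\mathsf B>0$, the class $\mathcal C(\mathsf N,\mathsf B)$ consists of the POMDPs with
$$\mathrm{Ent}\big(\mathbb P_{h+1}(\cdot\mid s,a)\big)\le\mathsf N\quad\text{for all }h<H,\ s,\ a,\qquad B_h(s,s')\ge\mathsf B\quad\text{for all }h\text{ and }s\ne s'.$$
We call $\mathsf N$ the *noise rate* and $\mathsf B$ the *resolution*. The initial distribution is unrestricted.

For example, take any deterministic system and let motor noise replace the commanded action by a random one with probability $\eta\le1/2$. Then $\mathsf N=h_2(\eta)+\eta\log A$ is a valid noise rate, regardless of $S$.

For the sensor, encode the states by a binary code of length $O(\log S)$ and relative distance $1/3$. Show one random coordinate together with its value. This gives $\mathsf B=\log(3/2)$ with only $X=O(\log S)$ observations, far outside both classes of Section 3.1.

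### 3.3 The Threshold

The randomized Exponential Time Hypothesis (rETH) asserts that bounded-error algorithms for 3-SAT on $v$ variables need time $2^{\Omega(v)}$.

**Theorem 3.2 (Main theorem).** *Fix constants $\mathsf N\ge0$ and $\mathsf B>0$.*

1. *If $\mathsf N=0$, then $\mathcal C(\mathsf N,\mathsf B)$ can be solved without privileged information in time $n^{O(\log n)}$. Under rETH, no planner solves it in time $n^{o(\log n)}$.*
2. *If $0<\mathsf N<\mathsf B$, it can be solved without privileged information in time $n^{O(\log^2n)}$. Under rETH, no planner solves it in time $n^{o(\log^2n)}$.*
3. *If $\mathsf N>\mathsf B$, approximating $J(\pi^\star)$ on this class to within a small absolute constant is PSPACE-hard.*

The theorem combines Corollary 5.3 with Theorems 6.1 and 6.2.

For intuition, think of the agent's uncertainty as a queue. The dynamics add at most $\mathsf N$ nats per step on average, and the sensor removes at least $\mathsf B$ per step while the agent is confused. Distillation errs while the queue is busy, which is at most an $\mathsf N/\mathsf B$ fraction of the time. Frame-stacking only needs the queue to empty once within the stack. Above the threshold, the queue can stay full for the whole episode.

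## 4 Distillation Loses in Proportion to the Noise Rate

Given a latent expert $\pi^{\mathsf{latent}}$, the ideal student $\pi^{\mathsf{imitation}}$ draws $s_h'\sim\mathbf b_h$ and plays $a_h\sim\pi_h^{\mathsf{latent}}(s_h')$. This is the policy that online imitation with log loss learns from full histories and unlimited data (Song et al., 2025). Let $V_h$ and $Q_h$ be the expert's value functions. The cost of mistaking $s$ for $s'$ is
$$\ell_h(s,s')=V_h(s)-\mathbb E_{a\sim\pi_h^{\mathsf{latent}}(s')}Q_h(s,a).$$
Following Ross et al. (2011), we call the expert *$\mu$-recoverable* if $\ell_h\le\mu/H$ for all $h$.

**Theorem 4.1 (See Appendix C).** *In any POMDP with noise rate $\mathsf N$, if $\ell_h\le\Lambda B_h$ for all $h$ and some $\Lambda>0$, then*
$$J(\pi^{\mathsf{latent}})-J(\pi^{\mathsf{imitation}})\le\Lambda\big(\mathrm{Ent}(\mathbb P_1)+H\mathsf N\big).$$
*In particular, for a $\mu$-recoverable optimal expert in $\mathcal C(\mathsf N,\mathsf B)$,*
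$$J(\pi^\star)-J(\pi^{\mathsf{imitation}})\le\mu\left(\frac{\mathsf N}{\mathsf B}+\frac{\mathrm{Ent}(\mathbb P_1)}{H\mathsf B}\right).$$

The first bound is consistent with both main empirical findings of Song et al. It grows with the noise in the dynamics. It also applies to suboptimal experts, so an expert with slightly lower value and smaller $\Lambda$ can give a better guarantee.

**Theorem 4.2 (See Appendix C).** *Let $\mathsf N,\mathsf B,\varepsilon>0$. For all large $H$ there is a POMDP in $\mathcal C(\mathsf N,\mathsf B)$ with $\mathrm{Ent}(\mathbb P_1)\le\mathsf N$ whose optimal expert is $1$-recoverable and satisfies*
$$J(\pi^\star)-J(\pi^{\mathsf{imitation}})\ge\min\{1,\mathsf N/\mathsf B\}-\varepsilon.$$

This loss is measured against the best executable policy, so a different method could avoid it.

## 5 RL Is Near-Optimal below the Threshold

### 5.1 Belief Contraction without Observability

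**Theorem 5.1 (See Appendix D.1).** *Let $\mathsf N<\mathsf B$ and $\Delta=\min\{1,\mathsf B-\mathsf N\}$. Every POMDP in $\mathcal C(\mathsf N,\mathsf B)$ satisfies*
$$\varepsilon^{\mathsf{contract}}(L)\le6S^{3/2}\exp\left(-\frac{\Delta^2L}{96(1+\mathsf N)\log(4S)}\right).$$
*If moreover $2\log\sum_{s'}\sqrt{\mathbb P_{h+1}(s'\mid s,a)}\le\mathsf N_{1/2}$ for all $h,s,a$, then*
$$\varepsilon^{\mathsf{contract}}(L)\le2S^{3/2}e^{-(\mathsf B-\mathsf N_{1/2})L}.$$

Two filters can disagree only if the stack is explained by two latent paths that never meet. The observations along such paths overlap by at most $e^{-\mathsf BL}$, while each initial state has only about $e^{\mathsf NL}$ typical paths.

**Multi-step sensors.** The proof uses the resolution only through the inequality $\sum_hB_h(s_h,s'_h)\ge\mathsf BL$, for pairs of $L$-step paths that never meet and are feasible under the same actions. It therefore covers states that no single frame distinguishes. For instance, suppose the state is a position and a velocity, the next position is their sum, and the sensor separates only positions, with resolution $2\mathsf B$. Then the theorem holds for even $L$.

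### 5.2 Belief Contraction Suffices for Learning

The learning guarantees of Golowich et al. (2022b) and Song et al. (2025) assume observability in addition to contraction. Our class need not be observable, so we remove that assumption.

**Theorem 5.2 (See Appendix D.2).** *Suppose $\varepsilon^{\mathsf{contract}}(L)\le\varepsilon^2/(2000S^2H^5)$. Without privileged information, one can find an $\varepsilon$-optimal policy with probability at least $1-\delta$ in time $\mathrm{poly}((XA)^L,S,H,1/\varepsilon,\log(1/\delta))$. The policy uses only the last $2L$ steps.*

Choosing $L$ from Theorem 5.1 gives the following.

**Corollary 5.3.** *If $\mathsf N<\mathsf B$, then $\mathcal C(\mathsf N,\mathsf B)$ can be solved without privileged information in time $(XA)^{O(L)}\mathrm{poly}(SH/\varepsilon)$, where*
$$L=O\big((1+\mathsf N)\,\Delta^{-2}\log(4S)\log(SH/\varepsilon)\big).$$
*If $\mathsf N_{1/2}<\mathsf B$, one may take $L=O\big(1+\log(SH/\varepsilon)/(\mathsf B-\mathsf N_{1/2})\big)$. Deterministic dynamics have $\mathsf N_{1/2}=0$.*

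**Comparison with distillation.** Throughout $0<\mathsf N<\mathsf B$, RL reaches any accuracy in quasi-polynomial time. Distillation can lose $\mathsf N/\mathsf B$ regardless of its data and memory.

## 6 Planning Is Intractable above the Threshold

Our lower bounds attach an irrelevant random *pad* to the latent state. The sensor distinguishes every pair of states, but nearly everything it reveals concerns the pad.

**Theorem 6.1 (See Appendix E.1).** *Fix $\mathsf N>\mathsf B>0$. Any POMDP can be transformed, in time polynomial in its description and $1/\varepsilon$, into one in $\mathcal C(\mathsf N,\mathsf B)$ whose optimal value differs by at most $\varepsilon$.*

Approximating the value of a general finite-horizon POMDP to within a small absolute constant is PSPACE-hard (Condon et al., 1997; Lusena et al., 2001). This gives part 3 of Theorem 3.2.

Below the threshold, a pad can still hide the state for $\log^2n$ steps with probability $1/\mathrm{poly}(n)$.

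**Theorem 6.2 (See Appendix E.2).** *Fix $\mathsf N,\mathsf B>0$. Under rETH, no planner solves $\mathcal C(\mathsf N,\mathsf B)$ in time $n^{o(\log^2n)}$, and none solves $\mathcal C(0,\mathsf B)$ in time $n^{o(\log n)}$.*

**What privileged information buys.** A planner can simulate privileged access, so such access changes none of the worst-case running times in Theorem 3.2. It does change the number of episodes. With it, polynomially many suffice for any POMDP (Lee et al., 2023). Without it, we have unconditional lower bounds.

**Proposition 6.3 (See Appendix E.3).** *Let $\varepsilon=1/2$. Without privileged information, solving $\mathcal C(\log q,\log q)$ requires $\Omega(A^H)$ episodes for every integer $q\ge2$, even with $S=2q$ and $X=q^2$. For every fixed $\mathsf B$, solving $\mathcal C(0,\mathsf B)$ requires $n^{\Omega(\log n/\log\log n)}$ episodes.*

## 7 Limitations and future work

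On the critical line $\mathsf N=\mathsf B$, we prove a lower bound beyond Theorem 6.2 only when $e^{\mathsf B}$ is an integer. The threshold is a worst-case statement about the class, and a particular sensor may tolerate more noise, as observable sensors do. Our distillation results concern the ideal student, and we report no experiments. Finally, continuous systems contain nearby states that no sensor separates. Treating them would require combining our argument at large scales with the mixing that motor noise provides at small scales.

## A Additional Related Work

**Planning and learning in POMDPs.** Short memory also suffices under mixing assumptions (Kara and Yüksel, 2022). Those assumptions require enough randomness in the dynamics, whereas ours limits it. Cai et al. (2024) analyze distillation when the history determines the state. Chen et al. (2024) use Bhattacharyya distances to identify a fixed hidden context, and our case $\mathsf N=0$ is close to their setting. To our knowledge, neither the threshold nor the exponent $\log^2n$ was previously known for this problem.

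**Filtering and information theory.** Comparing the uncertainty a system produces with the information a channel carries is the theme of data-rate theorems (Tatikonda and Mitter, 2004; Sahai and Mitter, 2006). There the encoder is designed and the goal is stabilization. Here the sensor is given and the question is computational. Khasminskii and Zeitouni (1996) study the filtering error of a fixed chain as its switching rate vanishes.

**Techniques.**

- Lemma B.1 is related to the Hellinger bounds on mutual information of Haussler and Opper (1997). Charging the errors of posterior sampling to entropy follows Russo and Van Roy (2016).
- Theorem 5.1 combines the path switching of Karlin and McGregor (1959) with a Bhattacharyya union bound of the kind used for trellis codes (Viterbi, 1967). Comparing two copies of the conditional signal is familiar in filter stability (Atar and Zeitouni, 1997; van Handel, 2009).
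- Theorem 5.2 uses the explore-or-exploit principle of Kearns and Singh (2002) and policy covers as in Golowich et al. (2022b).
- Lemma B.3 is a sequential leftover hash lemma (Impagliazzo et al., 1989), used as in wiretap coding (Wyner, 1975).
- The hidden-clause construction comes from Papadimitriou and Tsitsiklis (1987), and packing many variables into one action follows Golowich et al. (2022a). The pad extends the idea of their hardness result for pairwise separated sensors.

## B Technical Lemmas

**Lemma B.1.** *Let $s\sim b$ and $x\sim\mathbb O_h(\cdot\mid s)$. Given $x$, let $s'$ be an independent draw from the posterior of $s$. Then $\mathbb E\,B_h(s,s')\le I(s;x)$.*

*Proof.* For any distribution $Q$ on observations, Jensen's inequality gives
$$B_h(s,s')\le\tfrac12\mathsf{KL}\big(Q\,\|\,\mathbb O_h(\cdot\mid s)\big)+\tfrac12\mathsf{KL}\big(Q\,\|\,\mathbb O_h(\cdot\mid s')\big).$$
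Take $Q$ to be the law of $x$ given $(s,s')$. The first divergence has expectation $I(x;s'\mid s)$. So does the second, because $s$ and $s'$ are exchangeable given $x$. Finally,
$$I(x;s'\mid s)\le I(x,s;s')=I(x;s')=I(x;s),$$
where the first equality uses the conditional independence of $s$ and $s'$. ∎

**Lemma B.2.** *Assume noise rate $\mathsf N$ and let $\Delta\in(0,1]$. Start from any state distribution, run any policy for at most $L$ transitions, and let $T$ be the product of the probabilities of the transitions taken. Then*
$$\Pr\big[T<e^{-(\mathsf N+\Delta/2)L}\big]\le\tau:=\exp\left(-\frac{\Delta^2L}{96(1+\mathsf N)\log(4S)}\right).$$

*Proof.* Put $\kappa=4\log(4S)\ge4$ and $\theta=\Delta/(6\kappa(1+\mathsf N))$. Condition on everything up to $(s_h,a_h)$, and let $Y=-\log\mathbb P_{h+1}(s_{h+1}\mid s_h,a_h)$. Then $Y\ge0$ and $\mathbb EY\le\mathsf N$.

Since $\theta\kappa\le1$, the event $Y\le\kappa$ contributes at most $e\kappa\mathsf N$ to $\mathbb E[Y^2e^{\theta Y}]$. A successor with $Y>\kappa$ has probability $e^{-Y}$, so it contributes at most $Y^2e^{-Y/2}\le\kappa^2e^{-\kappa/2}\le\kappa/S$. Hence $\mathbb E[Y^2e^{\theta Y}]\le3\kappa(1+\mathsf N)$.

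Using $e^y\le1+y+y^2e^y/2$ for $y\ge0$, we get $\mathbb Ee^{\theta Y}\le e^{\theta(\mathsf N+\Delta/4)}$. Multiplying over the transitions and applying Markov's inequality bounds the probability by $e^{-\theta\Delta L/4}=\tau$. ∎

**List sensors.** Fix $\beta\in(0,1)$. Let $y\sim\nu$ index a set of states $\Gamma(y)$ such that the events $\{s\in\Gamma(y)\}$ are pairwise independent and have probability $\beta$. The *list sensor* is
$$\mathbb O(y\mid s)=\beta^{-1}\nu(y)\,\mathbf 1\{s\in\Gamma(y)\}.$$
Any two distinct states are at Bhattacharyya distance exactly $\log(1/\beta)$.

For fixed dyadic $\beta$, $O(S^2)$ observations suffice. Embed the states in a large enough field of characteristic two and fix a subset $F$ of density $\beta$. Draw $y=(y_1,y_2)$ uniformly and set $\Gamma(y)=\{s:y_1s+y_2\in F\}$.

Given a base POMDP and an independent, uncontrolled *pad* process $u_{1:H}$, the *masked* environment has state $(s_h,u_h)$ and the base rewards. It shows the base observation $x_h$ together with the output $y_h$ of a list sensor applied to $(s_h,u_h)$. Its resolution is at least $\log(1/\beta)$. If the pad is Markov, it is a POMDP, and the noise rates of base and pad add.

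**Lemma B.3 (Masking).** *Let the pad have any law. For an executable policy $\pi$ of the masked environment, let $J_0(\pi)$ be its value when the $y_h$ are instead drawn independently from $\nu$. Then*
$$|J(\pi)-J_0(\pi)|\le\tfrac12\sqrt{\chi-1},\qquad\chi:=\mathbb E\,\beta^{-|\{h\,:\,u_h=u_h'\}|},$$
*where $u'$ is an independent copy of $u$. Moreover, $\max_\pi J_0(\pi)$ is the optimal value of the base POMDP.*

*Proof.* The likelihood ratio of $(s,x,y,a)_{1:H}$ between the two experiments is
$$Z=\mathbb E_u\prod_h\beta^{-1}\mathbf 1\{(s_h,u_h)\in\Gamma(y_h)\}.$$
Expand $Z^2$ using $u$ and $u'$, and fix both. In the reference experiment, $y_h$ is independent of $s_h$ and of all earlier variables. The $h$-th factor therefore has conditional mean $\beta^{-1}$ if $u_h=u_h'$, and $1$ otherwise.

Thus $Z$ has mean $1$ and second moment $\chi$, so the total variation distance is at most $\frac12\sqrt{\chi-1}$. Total rewards lie in $[0,1]$, which gives the bound. In the reference experiment the $y_h$ are only private randomness, which gives the last claim. ∎

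## C Omitted Proofs for Expert Distillation

**Proof of Theorem 4.1.** Run the student and let $f_h=(x_{1:h-1},a_{1:h-1})$. The chain rule gives
$$\mathrm{Ent}(s_{h+1}\mid f_{h+1})\le\mathrm{Ent}(s_h\mid f_h,x_h)+\mathsf N=\mathrm{Ent}(s_h\mid f_h)-I(s_h;x_h\mid f_h)+\mathsf N.$$
Sum over $h<H$ and use $I(s_H;x_H\mid f_H)\le\mathrm{Ent}(s_H\mid f_H)$. Applying Lemma B.1 conditionally on each $f_h$ then yields
$$\sum_h\mathbb E\,B_h(s_h,s_h')\le\sum_hI(s_h;x_h\mid f_h)\le\mathrm{Ent}(\mathbb P_1)+H\mathsf N.$$
Telescoping the expert's value function along the student's trajectory gives
$$J(\pi^{\mathsf{latent}})-J(\pi^{\mathsf{imitation}})=\sum_h\mathbb E\,\ell_h(s_h,s_h'),$$
which proves the first bound.

For the second, $\ell_h(s,s)=0$ allows $\Lambda=\mu/(H\mathsf B)$, and an optimal latent policy has value at least $J(\pi^\star)$. ∎

**Proof of Theorem 4.2.** Fix $B'>\mathsf B$ and a large integer $M$. Let $\xi_1,\xi_2,\dots$ be independent. Each is a uniform element of $\{1,\dots,M\}$, called a *burst*, with probability $\eta$, and is $0$ otherwise. Choose $\eta<1/2$ so that $h_2(\eta)+\eta\log M=\mathsf N$, and put $m=\lfloor(\log M)/B'\rfloor$. Then $m\eta\to\mathsf N/B'$ as $M\to\infty$.

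The state is $s_h=\xi_{1:h}$. It is seen through a list sensor that includes states independently with probability $\beta=e^{-\mathsf B}$. Actions do not affect the dynamics. The agent may name a state, earning $1/H$ if correct, or play a safe action worth $(1-\varepsilon/2)/H$.

The optimal expert names the state and is $1$-recoverable. The student therefore always guesses, while $J(\pi^\star)\ge1-\varepsilon/2$. It remains to bound how often the student's guess $\hat s_h$ is right.

*Unlikely intervals cannot be guessed.* Let $I$ be the interval of length $\ell$ ending at $h$, and let $p(\xi_I)$ be the probability of its symbols. For every $c>0$,
$$\Pr[\hat s_h=s_h,\ p(\xi_I)\le c]\le c\,e^{\mathsf B\ell}.\tag{1}$$
To see this, fix the student's randomness and everything before $I$. For each observation sequence $y_I$, at most one value of $\xi_I$ makes the guess correct. If that value has probability at most $c$, its joint probability with $y_I$ is at most $c\beta^{-\ell}\prod_{t\in I}\nu(y_t)$. Summing over $y_I$ gives (1).

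*Busy steps.* Call $h$ *busy* if, for some $\ell\le h$, the interval of length $\ell$ ending at $h$ contains at least $\ell/m$ bursts. On such an interval,
$$p(\xi_I)\le M^{-\lceil\ell/m\rceil}\le e^{-B'\max\{\ell,m\}}.$$
By (1), the probability that $h$ is busy and the guess is correct is at most
$$\sum_{\ell\ge1}e^{-(B'-\mathsf B)\max\{\ell,m\}}.$$
This tends to $0$ as $M\to\infty$, uniformly in $h$.

*Counting the other steps.* Let $Z_h$ be $h$ minus $m$ times the number of bursts up to step $h$, with $Z_0=0$. A step is not busy exactly when $Z_h$ exceeds all earlier values. This integer walk moves up only by $1$, so the number of such steps is $\max_{h\le H}Z_h$. By the law of large numbers, their expected fraction tends to $(1-m\eta)_+$ as $H\to\infty$.

Choose $B'$ close to $\mathsf B$, then $M$ large, then $H$ large. We obtain $J(\pi^{\mathsf{imitation}})\le(1-\mathsf N/\mathsf B)_++\varepsilon/2$. ∎

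## D Omitted Proofs for Reinforcement Learning

### D.1 Proof of Theorem 5.1

Condition on the history before the stack, and number the stack's steps $1,\dots,L$. The first state has some law $b$, and the policy continues as some $\sigma$. Let $u$ be the uniform prior. The final transition cannot increase total variation distance, so it suffices to compare the two posteriors of $s_L$.

For a stack $z$ and a path $p=(s_1,\dots,s_L)$, let $T(p)$ and $O(p)$ be the products of its transition and emission probabilities. Both depend on $z$. Put
$$w_b(p)=b(s_1)T(p)O(p),\qquad Z_b=\sum_pw_b(p),$$
and define $w_u$ and $Z_u$ in the same way. The stack has law $\sigma(z)Z_b$, and $Z_b\le SZ_u$.

**Step 1: paths that meet cancel.** For a set $F$ of states, the two posterior probabilities of $s_L\in F$ differ by
$$\frac1{Z_bZ_u}\sum_{p,p'}w_b(p)w_u(p')\big(\mathbf 1\{s_L\in F\}-\mathbf 1\{s'_L\in F\}\big).$$
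If $s_h=s_h'$ for some $h$, exchange the two paths after the first such step. This involution preserves the product of the weights and negates the bracket, so these pairs cancel. The total variation distance between the posteriors is therefore at most
$$\frac1{Z_bZ_u}\sum_{p,p'\text{ never meeting}}w_b(p)w_u(p').\tag{2}$$

**Step 2: remove atypical paths.** Call $p$ *typical* if $T(p)\ge e^{-(\mathsf N+\Delta/2)L}$. Average (2) over the stack. By Lemma B.2, pairs with $p$ atypical contribute at most $\tau$. By $Z_b\le SZ_u$ and Lemma B.2 started from $u$, pairs with $p'$ atypical contribute at most $S\tau$.

**Step 3: typical paths are distinguishable.** Let $\mathcal G$ be the set of typical pairs that never meet. Their part of (2) is at most $1$, so it is at most its own square root. By subadditivity of the square root and $Z_b\le SZ_u$, its expectation is at most
$$\sqrt S\sum_z\sigma(z)\sum_{(p,p')\in\mathcal G}\sqrt{w_b(p)w_u(p')}.\tag{3}$$

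Let $Q_h(\cdot\mid s,s')$ be the distribution proportional to $\sqrt{\mathbb O_h(\cdot\mid s)\mathbb O_h(\cdot\mid s')}$, chosen arbitrarily if this function vanishes. On $\mathcal G$,
$$\sqrt{O(p)O(p')}\le e^{-\mathsf BL}\prod_hQ_h(x_h\mid s_h,s_h'),\qquad\sqrt{T(p)T(p')}\le e^{(\mathsf N+\Delta/2)L}\,T(p)T(p').$$

For fixed $(s_1,s_1')$, the product $\sigma(z)T(p)T(p')\prod_hQ_h$ is a probability distribution over $(z,p,p')$. It describes two latent chains that receive the same actions from $\sigma$ and jointly emit through $Q_h$. Also $\sum_{s,s'}\sqrt{b(s)u(s')}\le S$. Hence (3) is at most $S^{3/2}e^{-\Delta L/2}\le S^{3/2}\tau$.

The three contributions total at most $3S^{3/2}\tau$. Doubling converts total variation to $\ell_1$ distance and proves the first bound.

For the second bound, skip Step 2 and let $\mathcal G$ contain all pairs that never meet. Let $T'(p)$ be the path probability under transition kernels proportional to $\sqrt{\mathbb P_{h+1}(\cdot\mid s,a)}$. Then $\sqrt{T(p)T(p')}\le e^{\mathsf N_{1/2}L}T'(p)T'(p')$, and Step 3 applies with $T'$ in place of $T$. ∎

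### D.2 Proof of Theorem 5.2

The algorithm fits a model in which each block of $L$ steps depends only on the previous block. It discards probability mass that its data cover poorly, and it explores by maximizing the discarded mass.

**Notation.** Assume $L\le H$. Cut the horizon into $K=\lceil H/L\rceil$ blocks of length $L$, the last possibly shorter. Block $k$ starts at step $t_k$ and has stack $z_k$. Set $z_0=\emptyset$ and $b_k=\mathbf b^-_{t_k}$.

Let $p_k(z\mid b)$ be the probability of the observations in $z$ when $s_{t_k}\sim b$ and the actions in $z$ are played. Extend it linearly in $b$. For a given executable $\pi$, write
$$\langle f\rangle_k=\sum_{z_{1:k}}\pi(z_{1:k})f(z_{1:k}),\qquad P_k=\prod_{j\le k}p_j(z_j\mid b_j),$$
so that $\langle P_kf\rangle_k=\mathbb E^\pi f$. Let $d_k^\pi$ be the law of $s_{t_k}$ under $\pi$. Set
$$\alpha=\frac{\varepsilon}{8H^2},\qquad W=\frac{2S^2}\alpha,\qquad\xi=\frac\alpha{14HW},\qquad\theta=7W\xi.$$
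Then $\varepsilon^{\mathsf{contract}}(L)\le\xi$ and $(K+1)\theta\le\alpha$.

**Estimates.** The algorithm builds executable roll-in policies $\mu_k$. Put $d_k=d_k^{\mu_k}$. Let $\tilde b_k(z)$ be the posterior of $s_{t_k}$ given $z_{k-1}=z$ under the prior $d_{k-1}$, and define
$$q_k(z)=p_k(z\mid d_k),\qquad G_k(z'\mid z)=p_k(z'\mid\tilde b_k(z)).$$
For the first block use $\tilde b_1=\mathbb P_1$ and $q_0(\emptyset)=1$.

We estimate $q_k$ by following $\mu_k$ and then acting uniformly in block $k$. We estimate $G_k$ by following $\mu_{k-1}$ and then acting uniformly in blocks $k-1$ and $k$ (from the start, if $k=1$). Let $\rho_k(z,z')\in[0,1]$ be the mean reward of block $k$ given the two stacks in the latter experiment.

In each experiment, estimate by empirical frequencies the law of every observation given the preceding part of the recorded stacks. Multiply these conditionals to get $\hat q_k$ and $\hat G_k$. In particular, $\sum_{z'}\sigma(z')\hat G_k(z'\mid z)=1$ for all $\sigma$ and $z$. Obtain $\hat\rho_k$ in the same way, from a coin whose bias is the block's reward.

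An empirical conditional law has mean $\ell_1$ error at most twice the $\ell_1$ error of the empirical joint law. Errors of successive conditionals add, and dropping the probabilities of the uniform actions costs a factor of at most $A^{2L}$. So $\mathrm{poly}((XA)^L,1/\xi,\log(1/\delta))$ fresh episodes per estimate ensure
$$\sum_z|\hat q_k(z)-q_k(z)|\le\xi,\qquad\sum_zq_{k-1}(z)\,e_k(z)\le\xi,\tag{4}$$
where
$$e_k(z)=\min\Big\{2,\ \sum_{z'}\big(|\hat G_k-G_k|+G_k|\hat\rho_k-\rho_k|\big)\Big\}.$$
The algorithm makes at most $K(S+2)$ estimates, and (4) holds for all of them with probability at least $1-\delta$. We work on this event.

**Algorithm.** Define the clipped model and the mass it discards in block $k$ by
$$\tilde G_k(z'\mid z)=\min\{\hat G_k(z'\mid z),\,W\hat q_k(z')\},\qquad\tilde P_k=\prod_{j\le k}\tilde G_j(z_j\mid z_{j-1}),$$
$$D_k(\pi)=\langle\tilde P_{k-1}\rangle_{k-1}-\langle\tilde P_k\rangle_k.$$
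For $k=1,\dots,K$:

1. Estimate $\hat G_k$ and $\hat\rho_k$. Start a list containing only the uniformly random policy.
2. Let $\mu_k$ be the uniform mixture of the list, and estimate $\hat q_k$.
3. Find $\pi$ maximizing $D_k(\pi)$. If $D_k(\pi)>2\alpha$, add $\pi$ to the list and return to step 2, for at most $S+1$ rounds in all. Otherwise fix $\mu_k$ and $\hat q_k$.

Return a maximizer of $\tilde J(\pi)=\sum_k\langle\tilde P_k\hat\rho_k\rangle_k$.

Up to a constant, both objectives have the form $\sum_j\langle\tilde P_j\,c_j(z_{j-1},z_j)\rangle_j$. They are maximized by the recursion
$$V_j(z)=\max_\sigma\sum_{z'}\sigma(z')\,\tilde G_j(z'\mid z)\big(c_j(z,z')+V_{j+1}(z')\big).$$
The maximum over $\sigma$ is computed by alternating sums over observations with maxima over actions. This takes time $\mathrm{poly}((XA)^L,H)$ and gives a policy that reads only the current and previous blocks.

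**Step 1: the model is accurate where it overlaps the truth.** Fix any executable $\pi$, and define
$$M_k=\prod_{j\le k}\min\{\tilde G_j(z_j\mid z_{j-1}),\,p_j(z_j\mid b_j)\},\qquad E_k=\|b_k-\tilde b_k(z_{k-1})\|_1+e_k(z_{k-1}).$$
Then $M_k\le\min\{P_k,\tilde P_k\}$, and for every $\sigma$,
$$\sum_z\sigma(z)\,\big|\hat G_k(z\mid z_{k-1})-p_k(z\mid b_k)\big|\le E_k.\tag{5}$$
We claim that
$$\langle M_{k-1}E_k\rangle_{k-1}\le\theta.\tag{6}$$
For $k=1$ this follows from (4). For $k\ge2$, write
$$E_k\le\|b_k-\mathbf b^{\mathsf{apx}}(z_{k-1})\|_1+\psi(z_{k-1}),\qquad\psi:=\|\mathbf b^{\mathsf{apx}}-\tilde b_k\|_1+e_k\le4.$$
The first term contributes at most $\xi$, by $M_{k-1}\le P_{k-1}$ and belief contraction.

For the second term, consider the executable policy that follows $\mu_{k-1}$ and then uses any fixed $\sigma$ in block $k-1$. Under it, $z_{k-1}$ has law $\sigma q_{k-1}$, and $\tilde b_k(z_{k-1})=\mathbb E[b_k\mid z_{k-1}]$. Jensen's inequality and belief contraction give $\sum_z\sigma q_{k-1}\|\mathbf b^{\mathsf{apx}}-\tilde b_k\|_1\le\xi$. With (4), this yields
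$$\sum_z\sigma\hat q_{k-1}\psi\le4\xi+\sum_z\sigma q_{k-1}\psi\le6\xi.$$
Since $M_{k-1}\le M_{k-2}\,W\hat q_{k-1}(z_{k-1})$, the second term contributes at most $6W\xi$. This proves (6).

**Step 2: the model creates little spurious mass.** We have
$$\tilde P_k-M_k=(\tilde P_{k-1}-M_{k-1})\,\tilde G_k+M_{k-1}\big(\tilde G_k-p_k(\cdot\mid b_k)\big)_+.$$
Using $\tilde G_k\le\hat G_k$, (5) and (6), induction gives
$$\langle\tilde P_k-M_k\rangle_k\le k\theta.\tag{7}$$

**Step 3: discarded mass reveals a new state.** By definition,
$$D_k(\pi)=\big\langle\tilde P_{k-1}(\hat G_k-W\hat q_k)_+\big\rangle_k.$$
Replace $\tilde P_{k-1}$ by $M_{k-1}$, then $\hat G_k$ by $p_k(\cdot\mid b_k)$, then $\hat q_k$ by $q_k$. By (4)–(7), these changes cost at most $(k-1)\theta$, $\theta$ and $W\xi\le\theta$, respectively.

Let $U=\{s:d_k(s)<1/W\}$. Outside $U$ we have $b_k\le Wd_k$, so
$$\big(p_k(z\mid b_k)-Wq_k(z)\big)_+\le p_k(z\mid b_k\mathbf 1_U).$$
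Since $M_{k-1}\le P_{k-1}$, it follows that
$$D_k(\pi)\le d_k^\pi(U)+\alpha.$$

If $D_k(\pi)>2\alpha$, then some $s\in U$ has $d_k^\pi(s)>\alpha/S$. Once $\pi$ is added, $d_k(s)>1/W$ for as long as the list has at most $S+1\le2S$ members. Each addition thus removes a different state from $U$. After $S$ additions $U$ would be empty, so the loop ends within $S+1$ rounds with $\max_\pi D_k(\pi)\le2\alpha$.

**Step 4: values agree.** Let $\sigma$ be the continuation of $\pi$ after $z_{1:k-1}$. Let $v_k\in[0,1]$ be its expected reward in block $k$ starting from $b_k$, and put $\hat v_k=\sum_z\sigma\hat G_k\hat\rho_k\in[0,1]$.

The expected block reward is linear in the starting distribution, and from $\tilde b_k$ it equals $\sum_z\sigma G_k\rho_k$. On stacks of zero probability under $q_{k-1}$, choose $\tilde b_k$ supported on reachable states and define $\rho_k$ from it, so that this remains true. Hence $|\hat v_k-v_k|\le E_k$.

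We now compare the $k$-th terms of $\tilde J(\pi)$ and $J(\pi)=\sum_k\langle P_{k-1}v_k\rangle_{k-1}$:
$$\begin{aligned}
\big|\langle\tilde P_k\hat\rho_k\rangle_k-\langle P_{k-1}v_k\rangle_{k-1}\big|
&\le D_k(\pi)+\langle\tilde P_{k-1}-M_{k-1}\rangle_{k-1}+\langle M_{k-1}E_k\rangle_{k-1}+\langle P_{k-1}-M_{k-1}\rangle_{k-1}\\
&\le2\alpha+(k-1)\theta+\theta+(k-1)(2\alpha+\theta)\\
&\le4H\alpha.
\end{aligned}$$
For the last term on the first line we used $\langle P_{k-1}\rangle_{k-1}=1$, the identity $1-\langle\tilde P_{k-1}\rangle_{k-1}=\sum_{j<k}D_j(\pi)$, and (7).

Thus $|\tilde J(\pi)-J(\pi)|\le4H^2\alpha=\varepsilon/2$ for every executable $\pi$. The maximizer of $\tilde J$ is therefore $\varepsilon$-optimal. ∎

## E Omitted Proofs for Lower Bounds

### E.1 Proof of Theorem 6.1

Choose a dyadic $\beta$, a constant $B_2$, and a rational distribution $p$ with full support on a finite alphabet, such that
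$$\mathsf B\le B_1:=\log(1/\beta)<B_2<\mathrm{Ent}(p)<\mathsf N.$$

**Slowing the base.** We first reduce the noise rate of the given POMDP to $\mathsf N-\mathrm{Ent}(p)$. After action $a$ in state $s$, move to a waiting state $(s,a)$. During each of the next $\lceil\eta^{-1}\log(2H/\varepsilon)\rceil$ transitions, a waiting state resolves with probability $\eta$ to a draw from the original transition kernel, and a resolved state stays where it is. The added steps have blank observations, no rewards, and actions with no effect. A state still waiting at the end moves to an absorbing state without reward.

The noise rate is at most $h_2(\eta)+\eta\log S$, which is small enough for some $\eta=\Theta(1/\log(2S))$. Absorption has probability at most $\varepsilon/2$, so the optimal value changes by at most $\varepsilon/2$. Let $H'$ be the new horizon.

**The pad.** Let $T=H'+m-1$, with $m$ chosen below. Draw $\xi_1,\dots,\xi_T$ independently from $p$, and set $u_h=\xi_{h:h+m-1}$. This is a Markov chain with noise rate $\mathrm{Ent}(p)$, so the masked POMDP belongs to $\mathcal C(\mathsf N,\mathsf B)$.

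Call $\xi$ *good* if $p(\xi_I)\le e^{-B_2|I|}$ for every interval $I$ of length at least $m$. By Hoeffding's inequality, there is a constant $c\in(0,B_2-B_1]$ such that $\xi$ fails to be good with probability at most $T^2e^{-cm}$. Choose $m=O(\log(H'/\varepsilon))$ so that
$$T^2e^{-cm}\le\zeta:=\varepsilon^2/16.$$
The pad takes $\mathrm{poly}(H'/\varepsilon)$ values, so the construction has polynomial size.

**The second moment.** Fix a good $\xi$ and draw $\xi'$ independently. Let $\mathcal I$ be the family of maximal intervals of length at least $m$ on which the two sequences agree. The number of steps with $u_h=u_h'$ is at most $\sum_{I\in\mathcal I}|I|$.

Agreement on a given family of disjoint intervals has probability $\prod_Ip(\xi_I)$. Summing over all such families of intervals of length at least $m$ gives
$$\mathbb E_{\xi'}\,\beta^{-|\{h:u_h=u_h'\}|}\le\prod_{|I|\ge m}\big(1+e^{-(B_2-B_1)|I|}\big)\le e^\zeta.$$
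For the pad conditioned on being good, it follows that $\chi\le e^\zeta/(1-\zeta)\le1+3\zeta$.

Apply Lemma B.3 to this conditioned pad and account for the remaining probability $\zeta$. For every executable $\pi$,
$$|J(\pi)-J_0(\pi)|\le\zeta+\tfrac12\sqrt{3\zeta}\le\varepsilon/2.$$
Masking therefore changes the optimal value by at most a further $\varepsilon/2$. ∎

### E.2 Proof of Theorem 6.2

Take a 3-CNF formula with $v$ variables and $C=O(v^3)$ clauses, and integers $m,H$ with $mH\ge v$. In the base POMDP, a uniformly random clause is drawn at the start and all observations are blank. Each of the $2^m$ actions assigns the next $m$ variables. The state stores the clause and whether it has been satisfied. The last step pays $1$ if the full assignment satisfies it.

These transitions are deterministic. The optimal value is $1$ if the formula is satisfiable and at most $1-1/C$ otherwise.

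Fix a dyadic $\beta\le e^{-\mathsf B}$ and an integer $k$ with $2^k\ge2\beta^{-2}$. The pad takes $2^{km}$ values and starts uniform.

**Positive noise rate.** Let $m=\lceil v^{1/3}\rceil$ and $H=m^2$. At each step, redraw the pad uniformly with probability $c/m$. For a small rational constant $c$ and large $m$, the noise rate is at most $h_2(c/m)+ck\log2\le\mathsf N$.

Split the horizon into $m$ groups of $m$ steps, and count step 1 as a redraw. With probability at least $(1-e^{-c})^m$, every group contains a redraw. Condition on any such set of redraw times. The pad then consists of at most $H$ independent constant segments, each of length at most $2m$, so
$$\chi\le\big(1+2^{-km}\beta^{-2m}\big)^H\le(1+2^{-m})^H.$$
For large $v$, the error in Lemma B.3 is therefore at most $1/(2C)$.

If the formula is unsatisfiable, the masked POMDP thus has value at most $1-(1-e^{-c})^m/(2C)$. If it is satisfiable, the value is $1$. Choose $\varepsilon=2^{-O(m)}$ to be at most a third of this gap. Then $n=2^{\Theta(m)}$.

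Running a planner and evaluating its policy on $O(\varepsilon^{-2})$ simulated episodes decides satisfiability with bounded error. A planner with time $n^{o(\log^2n)}$ would do so in time $2^{o(m^3)}=2^{o(v)}$, contradicting rETH.

**Zero noise rate.** Let $m=H=\lceil\sqrt v\rceil$ and never redraw the pad. Then $\chi\le1+2^{-m}$, the gap is at least $1/(2C)$, and again $n=2^{\Theta(m)}$. A planner with time $n^{o(\log n)}$ would decide satisfiability in time $2^{o(m^2)}=2^{o(v)}$. ∎

### E.3 Proof of Proposition 6.3

Both instances use a combination lock (Krishnamurthy et al., 2016). A secret action sequence $a^\star_{1:H}$ is fixed. The bit $c_h$ records whether $a_{1:h-1}=a^\star_{1:h-1}$, and the last step pays $1$ if the whole sequence is correct.

In both constructions below, the observations are independent of the secret and the actions. An episode therefore tests only one candidate sequence, and a uniformly random secret forces $\Omega(A^H)$ episodes.

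**On the critical line.** The state is $(c_h,u_h)$, where $u_h\in\mathbb Z_q$ is redrawn uniformly at every step. The observation is $(y,\ u_h+c_hy)$ with $y$ uniform in $\mathbb Z_q$. Two distinct states give the same observation for at most one $y$, so the POMDP lies in $\mathcal C(\log q,\log q)$. The fresh pad makes each observation uniform and independent of the past.

**With deterministic dynamics.** We use polynomial secret sharing (Shamir, 1979). Take a field of size $\Theta(H^2)$ containing disjoint sets $Y_1,\dots,Y_H$, each of size $\lceil He^{\mathsf B}\rceil$. The state is $(c_h,f)$, where $f$ is a uniformly random polynomial of degree less than $H$, drawn at the start of the episode. The observation is $(y,\ f(y)+c_hy^H)$ with $y$ uniform in $Y_h$.

Two distinct states agree for at most $H$ values of $y$, so the POMDP lies in $\mathcal C(0,\mathsf B)$. The $H$ evaluation points in an episode are distinct, so the values of $f$ at them are independent and uniform.

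Here $S=H^{\Theta(H)}$ and $X=\mathrm{poly}(H)$. Taking $A=S$ gives $A^H=n^{\Omega(\log n/\log\log n)}$. ∎
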